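\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\hf}{\widehat{f}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Example}{Example}

\begin{document}
\title{\bf Minimax Limits of Deep Learning for Spatial Regression at Arbitrary Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a compositional mean function can be estimated from spatial data with Gaussian errors when nothing is assumed about the arrangement of the sites or the covariates. The answer is given by the eigenvalues that the covariance matrix retains after some sites are deleted. These trimmed eigenvalues define a rate $\rho$ that a deep ReLU network attains for every covariance matrix. We prove a matching lower bound for Mat\'ern and long-memory fields at any finite set of sites, and for attractive, diagonally dominant conditional autoregressions on any graph. The least squares network of Li et al.\ (2023) can be polynomially slower. With the best network size its worst-case rate is $\rho^{(2\alpha+1)/(2\alpha+2)}$, where $\alpha$ is the ratio of intrinsic smoothness to intrinsic dimension. The example that shows this also contradicts the rate stated in that paper. Finally, $\rho$ is attainable without knowing the covariance if and only if $\alpha\ge1/2$. For $\alpha<1/2$ the optimal rate is then $\rho^{(4\alpha+2)/(2\alpha+3)}$. All rates are up to logarithmic factors.
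\end{abstract}

\section{Introduction}

Spatial data are seldom spread evenly. Houses, monitors and survey units crowd into towns, where their errors are almost perfectly correlated, and thin out elsewhere. This paper asks how well a regression function can be estimated from such data, and whether deep neural networks (DNNs) reach the limit.

For independent errors, \citet{SH} showed that least squares over sparse ReLU networks is nearly minimax for compositions of H\"older functions. \citet{Li23} studied the same estimator when the errors include a Gaussian random field. Their risk bound is unusual in placing no condition on the sites or the covariates. Dependence enters only through $\tr(\Gamma^2)$, where $\Gamma$ is the covariance matrix of the field at the sites. They give no lower bound. We therefore look for the smallest function of $\Gamma$ that can serve in such a bound, for any estimator.

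The minimax results for dependent errors that we know of concern homogeneous sampling. \citet{HH}, \citet{Wang} and \citet{JS} treat stationary errors on an equispaced grid, and \citet{Yang} treats general Gaussian errors with independent, identically distributed covariates. For repeated measurements with independent covariates, see \citet{Yan} and \citet{Li26}; the latter has upper bounds for unequal cluster sizes and lower bounds for equal ones. For irregular sites, \citet{KM} use a stochastic sampling design, and \citet{ZD} assume that the spectrum of the covariance is bounded, which they verify for separated sites. The closest result for an arbitrary covariance is that of \citet{CDM}, whose upper bounds for selection among linear models involve the sum of the leading eigenvalues. Once sampling is uneven, however, no function of the eigenvalues gives the minimax rate (Example \ref{ex:spec}).

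We prove four results. First, we define a rate $\rho(\Gamma)$ from the eigenvalues of the principal submatrices of $\Gamma$, and attain it by fitting networks of different sizes to different groups of sites. Second, we prove that $\rho(\Gamma)$ is a lower bound for each individual covariance in two standard families of spatial models, with constants that do not depend on the sites or the graph. Third, we find the exact worst-case loss of the estimator of \citet{Li23}. Fourth, we find the exact price of not knowing $\Gamma$, which vanishes at a smoothness threshold.

Several tools are borrowed. The network approximation and entropy bounds and the compositional bump functions are from \citet{SH}. The lower bound on graphs adapts the spectral localization that \citet{LOT} used for higher-order Cheeger inequalities, together with ball growing \citep{Awe}. The lower bound for unknown $\Gamma$ applies to factor loadings the moment matching that \citet{CDRV} used for sparse mean shifts; see also \citet{KG}.

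Section \ref{sec:model} describes the model and the estimators. Section \ref{sec:theory} states the results, and Section \ref{sec:concl} discusses their limits. All proofs are in the Appendix.

\section{Model and Estimators}\label{sec:model}

\subsection{Model Setup}

At sites $\bm s_1,\dots,\bm s_n$ we observe covariates $\bm x_i=\bm x(\bm s_i)\in[0,1]^d$ and responses
\begin{equation}\label{model}
y_i=f_0(\bm x_i)+e_1(\bm s_i)+e_2(\bm s_i).
\end{equation}
The vector $(e_1(\bm s_i))_i$ is $N(0,\Gamma)$, and we assume throughout that $\Gamma_{ii}\le1$. The term $e_2$ is independent Gaussian white noise with fixed variance $\sigma^2>0$. The total error $e\in\R^n$ thus has covariance $\Sigma=\Gamma+\sigma^2I$. We treat the covariates as fixed; random covariates independent of the errors are handled by conditioning.

\begin{assumption}\label{as:class}
The function $f_0$ lies in the class $\cC$ of compositions $\bm g_{L_*}\circ\dots\circ\bm g_0$, where $\bm g_i:[0,1]^{r_i}\to[0,1]^{r_{i+1}}$, $r_0=d$, $r_{L_*+1}=1$, and each coordinate of $\bm g_i$ is a $(\beta_i,K)$-H\"older function of at most $\tilde r_i\le r_i$ variables.
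\end{assumption}

This is the class of \citet{Li23} with unit intervals as domains. Put $\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1)$, let $i^*$ minimize $\beta_i^*/\tilde r_i$, and write
\[
\beta^*=\beta^*_{i^*},\qquad r^*=\tilde r_{i^*},\qquad \alpha=\frac{\beta^*}{r^*},\qquad \theta=\frac{2\alpha}{2\alpha+1}.
\]
As in the lower bound of \citet{SH}, we assume that $r^*\le\min(r_0,\dots,r_{i^*})$ and that $K\ge1$ is a sufficiently large constant. The minimax rate for independent errors is then $n^{-\theta}$.

We use the risk $R_n(\hf,f_0)=\E\, n^{-1}\sum_i(\hf(\bm x_i)-f_0(\bm x_i))^2$ of \citet{Li23}. The best bound that depends on $\Gamma$ and holds for all covariates is
\[
\fM(\Gamma)=\sup_{\bm x_1,\dots,\bm x_n}\ \inf_{\hf}\ \sup_{f_0\in\cC}R_n(\hf,f_0),
\]
where $\hf$ may use $\Gamma$, $\sigma$ and the covariates. Let $\Gamma_G$ be the principal submatrix on a set $G$ of sites. Let $\lambda_k$ denote the $k$th largest eigenvalue, taken to be zero if $k$ exceeds the size of the matrix.

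\begin{definition}\label{def:rho}
The trimmed eigenvalues of $\Gamma$ and the associated rate are
\[
\lambda_{k,m}(\Gamma)=\min_{|H|<m}\lambda_k(\Gamma_{H^c}),\qquad
\rho(\Gamma)=n^{-\theta}+\frac1n\max_{1\le k,m\le n}\min\big\{mk^{-2\alpha},\ k\lambda_{k,m}(\Gamma)\big\}.
\]
\end{definition}

A signal with $k$ degrees of freedom has amplitude $k^{-\alpha}$, so its squared norm on $m$ sites is $mk^{-2\alpha}$. Definition \ref{def:rho} compares this with the noise energy in $k$ directions that survives the deletion of fewer than $m$ sites. Note that $n^{-\theta}\le\rho(\Gamma)\le2$.

\subsection{Deep Neural Network (DNN) Estimators}

Fix $F\ge K$. Let $\cF(L,\bm p,\tau,F)$ be the class of ReLU networks with $L$ hidden layers of widths $p_1,\dots,p_L$, at most $\tau$ nonzero parameters, all bounded by one, and sup-norm at most $F$. We use two results of \citet{SH}. By his Theorem 5 and the proof of his Theorem 1, there are a constant $A$ and nested classes $\cF_k$, $1\le k\le 2n$, of this form, with common depth $L\asymp\log n$, widths $\asymp k$ and $\tau\asymp k\log n$, such that
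\begin{equation}\label{approx}
\sup_{f\in\cC}\ \min_{g\in\cF_k}\|f-g\|_\infty\le Ak^{-\alpha}.
\end{equation}
By his Lemma 5 and Remark 1, if $L\lesssim\log n$ and $\tau\le n^2$, the covering numbers satisfy
\begin{equation}\label{entropy}
\log\mathcal N\big(1/(2n),\cF(L,\bm p,\tau,F),\|\cdot\|_\infty\big)\lesssim(\tau+1)\log^2n .
\end{equation}

We compare three estimators. The \emph{plain} estimator is least squares over one class $\cF(L,\bm p,\tau,F)$, as in \citet{Li23}.

The \emph{stratified} estimator uses a partition of the sites into strata $G_1,G_2,G_4,\dots,G_{\bar k}$, constructed from $\Gamma$ in Lemma \ref{lem:strata}. It fits $\cF_j$ by least squares on $G_j$. It then fits $\cF_{\bar k}$ by least squares to the $n$ fitted values, so that the output is a single network.

The \emph{compressible} estimator is least squares over the networks that are uniformly close to a network of each smaller size. For a power of two $T$, this class is
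\[
\cH_T=\Big\{f\in\cF_T:\ \min_{g\in\cF_k}\|f-g\|_\infty\le2Ak^{-\alpha}\ \text{ for }k=1,2,4,\dots,T\Big\}.
\]

\section{Theoretical Results}\label{sec:theory}

Throughout, $n$ is sufficiently large. We write $a\lesssim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le Cb\log^Cn$. Constants depend only on $\cC$, $F$, $\sigma$ and the constants named in the hypotheses.

\subsection{The Minimax Rate}

\begin{theorem}\label{thm:upper}
For every $\Gamma$, all covariates and all $f_0\in\cC$, the stratified estimator satisfies
$R_n(\hf,f_0)\lesssim\rho(\Gamma)\log^4n$.
\end{theorem}

The matching lower bound holds under either of the following assumptions.

\begin{assumption}[Stationary field]\label{as:stat}
The sites are arbitrary points of $\R^q$, and $\Gamma_{ij}=\int e^{\mathrm i\omega^\top(\bm s_i-\bm s_j)}S(\|\omega\|)\,d\omega$. The function $S$ is positive and nonincreasing, and for constants $A_0,\kappa>0$,
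\[
S(t)\le A_0S(2t),\qquad t^qS(t)\le A_0\min(t,1/t)^\kappa\qquad(t>0).
\]
\end{assumption}

This covers every Mat\'ern covariance, for which $S(t)\propto(1+t^2)^{-\nu-q/2}$. It also covers long-memory fields such as $S(t)\propto t^{a-q}(1+t)^{-b}$ with $0<a<q\wedge b$. A range parameter can be absorbed into the sites, so it does not affect the constants. Fixed, expanding and clustered designs are all included.

\begin{assumption}[Conditional autoregression]\label{as:car}
The sites belong to a finite set $V$, on which $e_1$ has density proportional to $\exp(-\cQ(u)/2)$. Here
\[
\cQ(u)=\sum_{\{i,j\}\subset V}c_{ij}(u_i-u_j)^2+\sum_{i\in V}c_{io}u_i^2
\]
is positive definite and the coefficients are arbitrary nonnegative numbers.
\end{assumption}

For stationary fields the rate can also be found by counting sites. Let $b_1(w)\ge b_2(w)\ge\cdots$ be the numbers of sites in the cubes $w(z+[0,1)^q)$, $z\in\mathbb Z^q$. Let $\mu(w)=w^{-q}S(1/w)$, which measures the variance of the field at scale $w$. Define
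\[
\Phi=n^{-\theta}+\sup_{w\in2^{\mathbb Z}}\ \max_{J\ge1}\ \frac{Jb_J(w)}{n}\min\Big\{\mu(w),\Big(\frac{\mu(w)}J\Big)^\theta\Big\}.
\]

\begin{theorem}\label{thm:lower}
Under Assumption \ref{as:stat} or Assumption \ref{as:car},
\[
\rho(\Gamma)\log^{-4}n\lesssim\fM(\Gamma)\lesssim\rho(\Gamma)\log^4n .
\]
Under Assumption \ref{as:stat} we also have $\Phi\lesssim\fM(\Gamma)\lesssim\Phi\log^6n$. The constants do not depend on the sites, on $V$, or on the coefficients of $\cQ$.
\end{theorem}

For the long-memory field above at the sites $1,\dots,n$, one finds $\Phi\asymp n^{-2\alpha a/(2\alpha+a)}$, the classical rate of \citet{HH} and \citet{Wang}. The next example shows why trimming is needed in general. In both examples, $J=\lfloor n^{1/(2\alpha+2)}\rfloor$.

\begin{Example}[Equal spectra, different rates]\label{ex:spec}
Let $\Gamma$ have $J$ diagonal blocks of size $J$ filled with ones. Let $\Gamma'$ have $J$ diagonal blocks of size $b=\lfloor n/J\rfloor$ filled with $J/b$. All other entries are zero. The two matrices have the same eigenvalues, but $\fM(\Gamma)\lessapprox n^{-2\alpha/(2\alpha+1)}$ and $\fM(\Gamma')\gtrsim n^{-2\alpha/(2\alpha+2)}$.
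\end{Example}

\subsection{The Loss of the Plain Estimator}

\begin{Example}[Towns and countryside]\label{ex:towns}
Take the covariance $\exp(-|s-s'|)$ on the line. Place $n-J^2$ rural sites at $1,2,\dots,n-J^2$. For $j=1,\dots,J$, place a town of $J$ distinct sites in $[t_j,t_j+1]$, where $t_j=n+(j-1)n/J$. The first covariate is the rescaled location $x_1(s)=s/(2n)$. If $r^*>1$, put $M=\lceil J^{1/r^*}\rceil$ and let $(x_2,\dots,x_{r^*})$ run cyclically, from one site to the next, through the centers of the $M^{r^*-1}$ grid cubes of side $1/M$. Any further covariates are zero.
\end{Example}

\begin{theorem}\label{thm:plain}
(a) For every $\Gamma$ there is a $k$ such that, for all covariates and all $f_0\in\cC$, least squares over $\cF_k$ satisfies
\[
R_n(\hf,f_0)\lessapprox\rho(\Gamma)^{\frac{2\alpha+1}{2\alpha+2}}.
\]
(b) This exponent cannot be improved. In Example \ref{ex:towns}, $\rho(\Gamma)\asymp n^{-2\alpha/(2\alpha+1)}$. Fix $c_1,c_2>0$. For every architecture with $c_1\log n\le L\le c_2\log n$ and $\tau\le c_2L\min_{1\le i\le L}p_i$, any least squares estimator over $\cF(L,\bm p,\tau,F)$ satisfies
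\[
\sup_{f_0\in\cC}R_n(\hf,f_0)\gtrapprox n^{-\frac{2\alpha}{2\alpha+2}}.
\]
If $\tau\ge J/\log^3n$, this lower bound holds at $f_0=0$.
\end{theorem}

The conditions on the architecture are those of \citet{Li23}, with their suggested order of depth and with any size. A vanishing fraction of clustered sites thus slows the plain estimator from $n^{-2\beta^*/(2\beta^*+r^*)}$ to $n^{-2\beta^*/(2\beta^*+2r^*)}$, as if the intrinsic dimension had doubled. The stratified estimator keeps the faster rate.

The example also shows that Theorem 2 of \citet{Li23} does not hold as stated. If $\alpha\ge1/2$, then $\tr(\Gamma^2)\lesssim n+J^3\lesssim n$. With widths of order $n^{1/(2\alpha+1)}$, that theorem would bound the risk of the global minimizer by $Cn^{-\theta}\log^3n$, contrary to part (b). The proof of their Lemma 1 uses $v^\top\Gamma v\le n^{-1}\tr(\Gamma^2)\|v\|^2$, which fails here when $v$ is the indicator of a town.

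\subsection{Unknown Covariance}

The stratified estimator uses $\Gamma$. To measure the value of this knowledge, define for $\rho\in[n^{-\theta},1]$
\[
\fM^{\rm un}(\rho)=\sup_{\bm x_1,\dots,\bm x_n}\ \inf_{\hf}\ \sup_{\Gamma:\,\rho(\Gamma)\le2\rho}\ \sup_{f_0\in\cC}R_n(\hf,f_0).
\]
Here $\hf$ may use $\rho$ and $\sigma$ but not $\Gamma$, and $\Gamma$ need not satisfy Assumption \ref{as:stat} or \ref{as:car}.

\begin{theorem}\label{thm:unknown}
(a) Let $\alpha\ge1/2$, and let $T$ be the least power of two with $T\ge n^{1/(2\alpha+1)}$. Least squares over $\cH_T$ satisfies $R_n(\hf,f_0)\lessapprox\rho(\Gamma)$ simultaneously for all $\Gamma$, all covariates and all $f_0\in\cC$.

(b) Let $\alpha<1/2$. Uniformly in $\rho\in[n^{-\theta},1]$,
\[
\rho^{\frac{4\alpha+2}{2\alpha+3}}\lessapprox\fM^{\rm un}(\rho)\lessapprox\rho^{\frac{4\alpha+2}{2\alpha+3}}.
\]
The upper bound is attained by least squares over $\cH_T$, where $T$ is the least power of two with $T\ge\rho^{-1/(\alpha+\theta)}$.
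\end{theorem}

For $\alpha\ge1/2$, one estimator that uses neither the covariance nor the locations is therefore nearly minimax in every model of Theorem \ref{thm:lower}. The threshold $\alpha=1/2$ is the familiar one below which the entropy integral diverges and minimum contrast estimators can be suboptimal \citep{BM}. In part (b), the loss below the threshold applies to every estimator.

\section{Conclusion}\label{sec:concl}

For Mat\'ern-type fields and the conditional autoregressions of Assumption \ref{as:car}, the quantity $\rho(\Gamma)$ is, up to logarithms, the best possible replacement for the bound of \citet{Li23}. Limiting the size of a network does not suffice to attain it. One must also adapt the size to the sites or, when $\alpha\ge1/2$, limit the amplitude of the network's fine-scale components.

We have not optimized the logarithmic factors. The upper bounds concern exact minimizers and assume that $\cC$ is known. The minimax lower bounds use least favorable covariates, as is appropriate for a bound that holds for all covariates, and a particular design may be easier. We do not claim that $\rho(\Gamma)$ is a lower bound for every matrix $\Gamma$. In particular, Theorem \ref{thm:lower} does not cover the squared exponential covariance or simultaneous autoregressions on general graphs.

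\section{Appendix}

\subsection{Notation and Definition}

We identify sites with their indices and a function $f$ with the vector $(f(\bm x_i))_i$. Write $\langle u,v\rangle_G=\sum_{i\in G}u_iv_i$ and $\|u\|_G^2=\langle u,u\rangle_G$, omitting $G$ when it contains all sites. Put $\Lambda_t=\lambda_1+\dots+\lambda_t$, $\cE(u)=u^\top\Sigma^{-1}u$ and $k_*=n^{1-\theta}=n^{1/(2\alpha+1)}$. The dyadic integers are $1,2,4,\dots$. Since $2\alpha(1-\theta)=\theta$,
\begin{equation}\label{gm}
\min\{ak^{-2\alpha},bk\}\le a^{1-\theta}b^\theta\qquad(a,b,k>0).
\end{equation}

Suppose $\hf$ minimizes $\|y-f\|_G$ over a set containing $g$. Then $\|\hf-f_0\|_G^2\le\|g-f_0\|_G^2+2\langle e,\hf-g\rangle_G$. Hence, for $Z,W\ge0$,
\begin{equation}\label{basic}
\langle e,\hf-g\rangle_G\le Z\|\hf-g\|_G+W\quad\Longrightarrow\quad\|\hf-f_0\|_G^2\lesssim\|g-f_0\|_G^2+Z^2+W.
\end{equation}

A function is $(\beta,K)$-H\"older if its partial derivatives of order at most $l=\lceil\beta\rceil-1$ are bounded by $K$, and those of order $l$ are H\"older continuous with exponent $\beta-l$ and constant $K$.

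\emph{Bumps at resolution $k$.} Fix a smooth $\chi:\R^{r^*}\to[0,1]$ that is supported in $(0,1)^{r^*}$ and equals one on $[1/4,3/4]^{r^*}$. Let $M=\lceil k^{1/r^*}\rceil$ and $B=\prod_{l>i^*}(\beta_l\wedge1)$. Let $z_j$ run through the lower corners of the $M^{r^*}\ge k$ grid cubes of side $1/M$. The functions $\varphi_j(\bm x)=\chi(M((x_1,\dots,x_{r^*})-z_j))^B$ have disjoint supports, vanish at the origin, and take every value in $[0,1]$. With $c_0=2^{-\beta^*}$,
\begin{equation}\label{bumps}
\sum_ja_j\varphi_j\in\cC\qquad\text{whenever }0\le a_j\le c_0k^{-\alpha}.
\end{equation}
To see this, let the layers before $i^*$ copy the first $r^*$ coordinates. Let layer $i^*$ compute $\sum_ja_j^{1/B}\chi(M(\cdot-z_j))$, which has bounded H\"older norm because $a_j^{1/B}\le M^{-\beta_{i^*}}$. Let each later layer $l$ raise its first input to the power $\beta_l\wedge1$. Set all unused coordinates to zero.

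\subsection{Proof of Theorem \ref{thm:upper}}

\begin{lemma}\label{lem:strata}
Let $R=n\rho(\Gamma)$, and let $\bar k$ be the least dyadic integer with $R\bar k^{2\alpha}\ge n$. The sites can be partitioned into possibly empty sets $G_j$, indexed by dyadic $j\le\bar k$, such that
\[
|G_j|\le Rj^{2\alpha},\qquad\Lambda_t(\Sigma_{G_j})\lesssim R\min\{\log n+t/j,\ j^{2\alpha}\}\quad\text{for all }t\ge1.
\]
\end{lemma}

\begin{proof}
Since $R\ge k_*$, we have $\bar k\le2k_*\le2R$. For dyadic $k<\bar k$, the integer $m=\lfloor Rk^{2\alpha}\rfloor+1$ is at most $n$ and satisfies $mk^{-2\alpha}>R$. Definition \ref{def:rho} then forces $k\lambda_{k,m}\le R$. So there is a set $H_k$ with $|H_k|\le Rk^{2\alpha}$ and $\lambda_k(\Gamma_{H_k^c})\le R/k$. Let $H_{\bar k}$ contain all sites, and put $G_j=H_j\setminus\bigcup_{k<j}H_k$.

We claim that $\lambda_i(\Gamma_{G_j})\le2R/(i\wedge j)$. For $j=1$ this follows from $\tr\Gamma_{G_1}\le R$. For $j\ge2$, let $k$ be the largest dyadic integer not exceeding $i\wedge(j/2)$. Then $G_j\subset H_k^c$ and $k\ge(i\wedge j)/2$, so the claim follows by interlacing. As $j\le2R$, also $\lambda_i(\Sigma_{G_j})\lesssim R/(i\wedge j)$. Summing over $i$ gives the first bound on $\Lambda_t$. The second follows from $\tr\Sigma_{G_j}\le(1+\sigma^2)|G_j|$.
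\end{proof}

\begin{lemma}\label{lem:noise}
Let $t\ge1$ be an integer, and let $\mathcal A\subset\R^n$ have a sup-norm $n^{-1}$-net with at most $e^t$ points. For each set $G$ of sites there is a random variable $Z\ge0$ with $\E Z^2\lesssim\Lambda_t(\Sigma_G)+1$ and
\[
|\langle e,v\rangle_G|\le Z(\|v\|_G+1)\quad\text{for all }v\in\mathcal A .
\]
\end{lemma}

\begin{proof}
Restrict all vectors to $G$. Let $P$ project onto $t\wedge|G|$ leading eigenvectors of $\Sigma_G$, and put
\[
Z=\|Pe\|+\max_{v'}\frac{|\langle(I-P)e,v'\rangle|}{\|v'\|}+\frac{\|e\|}{\sqrt n},
\]
where the maximum is over nonzero net points. Every $v\in\mathcal A$ has a net point with $\|v-v'\|\le n^{-1/2}$, which gives the inequality. The first term has second moment $\Lambda_t$, and the third has second moment at most $1+\sigma^2$. The middle term is the largest absolute value of at most $e^t$ centered Gaussian variables with variances at most $\lambda_{t+1}\le\Lambda_t/t$. Its second moment is therefore $\lesssim\Lambda_t$.
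\end{proof}

Apply Lemma \ref{lem:noise} to $G_j$ and $\cF_k-\cF_k$, with $t\asymp k\log^3n$ by \eqref{entropy}. We obtain variables $Z_{j,k}$ such that
\begin{equation}\label{Z}
\begin{gathered}
|\langle e,f-g\rangle_{G_j}|\le Z_{j,k}(\|f-g\|_{G_j}+1)\quad\text{for all }f,g\in\cF_k,\\
\E Z_{j,k}^2\lesssim R\min\{1+k/j,\ j^{2\alpha}\}\log^3n.
\end{gathered}
\end{equation}

\noindent\textbf{\emph{Proof of Theorem \ref{thm:upper}}}: Let $\widehat y$ be the vector of first-stage fitted values. By \eqref{approx}, \eqref{basic} and \eqref{Z} with $k=j$,
\[
\E\|\widehat y-f_0\|_{G_j}^2\lesssim|G_j|j^{-2\alpha}+R\log^3n\lesssim R\log^3n.
\]
There are $O(\log n)$ strata, so $\E\|\widehat y-f_0\|^2\lesssim R\log^4n$. Some $g\in\cF_{\bar k}$ has $\|g-f_0\|^2\le A^2n\bar k^{-2\alpha}\le A^2R$. The final fit satisfies $\|\hf-\widehat y\|\le\|g-\widehat y\|$, so $\|\hf-f_0\|\le2\|\widehat y-f_0\|+\|g-f_0\|$. \hfill$\square$

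\subsection{Proof of Theorem \ref{thm:lower}}

The first lemma reduces the problem to finding many disjointly supported vectors of low energy $\cE$.

\begin{lemma}\label{lem:assouad}
If $u_1,\dots,u_k\in[0,1]^n$ are nonzero and have disjoint supports, then
\[
n\,\fM(\Gamma)\gtrsim\sum_{j=1}^k\|u_j\|^2\min\{k^{-2\alpha},1/\cE(u_j)\}.
\]
In particular, $\fM(\Gamma)\gtrsim n^{-\theta}$ for every $\Gamma$.
\end{lemma}

\begin{proof}
Take the bumps at resolution $k$. If $u_j(i)>0$, choose $\bm x_i$ with $\varphi_j(\bm x_i)=u_j(i)$. Put the remaining covariates at the origin. Then $\varphi_j=u_j$ as vectors. Let $a_j=\min\{c_0k^{-\alpha},\cE(u_j)^{-1/2}\}$, and consider $f_\omega=\sum_j\omega_ja_j\varphi_j\in\cC$ for $\omega\in\{0,1\}^k$. Two laws that differ only in $\omega_j$ have Kullback--Leibler divergence $a_j^2\cE(u_j)/2\le1/2$. The loss is at least the sum of the losses on the disjoint supports. Assouad's lemma \citep[Theorem 2.12]{Tsy} gives $n\fM\gtrsim\sum_ja_j^2\|u_j\|^2$.

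For the last claim, take the indicators of $k=\lfloor k_*\rfloor$ disjoint sets of size $\lfloor n/k\rfloor$, and use $\cE(u)\le\|u\|^2/\sigma^2$.
\end{proof}

To bound energies we use the following fact, which follows on taking $v=\Sigma^{-1}u$:
\begin{equation}\label{dual}
\langle v,u\rangle^2\le c\,v^\top\Gamma v\ \text{ for all }v\in\R^n\quad\Longrightarrow\quad\cE(u)\le c.
\end{equation}

\begin{lemma}\label{lem:stat}
Under Assumption \ref{as:stat}, $\fM(\Gamma)\gtrsim\Phi$ and $\rho(\Gamma)\lesssim\Phi\log^2n$.
\end{lemma}

\begin{proof}
\emph{Step 1: the lower bound.} Fix $w$ and $J$ with $b=b_J(w)\ge1$, and write $\mu=\mu(w)\le A_0$. Among the $J$ most populated cubes, choose $J'\ge2^{-q}J$ whose indices $z$ are congruent modulo 2. Fix a smooth $\psi:\R^q\to[0,1]$ that equals one on $[0,1]^q$ and is supported in $(-1/2,3/2)^q$. The functions $\psi(\cdot/w-z)$ of the chosen cubes have disjoint supports.

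Let $u$ be a sum of $g$ of these functions. Monotonicity and doubling give $S(t)\gtrsim S(1/w)(1+w^2t^2)^{-p}$ for a fixed integer $p$. By Fourier inversion, the Cauchy--Schwarz inequality and \eqref{dual}, the vector $(u(\bm s_i))_i$ satisfies
\[
\cE(u)\lesssim\int\frac{|\widehat u(\omega)|^2}{S(\|\omega\|)}d\omega\lesssim\frac1{S(1/w)}\int|\widehat u(\omega)|^2(1+w^2\|\omega\|^2)^pd\omega\lesssim\frac{gw^q}{S(1/w)}=\frac g\mu .
\]
The last inequality holds because a squared Sobolev norm of integer order is additive over disjoint supports.

Put $k=J'\wedge\lceil(J/\mu)^{1/(2\alpha+1)}\rceil$, and form $k$ disjoint groups of $g=\lfloor J'/k\rfloor$ cubes. Each group gives a vector with $\|u\|^2\ge gb$. By Lemma \ref{lem:assouad},
\[
n\fM\gtrsim Jb\min\{k^{-2\alpha},\mu k/J\}.
\]
In both cases of the definition of $k$, we have $k^{-2\alpha}\gtrsim(\mu/J)^\theta$ and $\mu k/J\gtrsim\min\{\mu,(\mu/J)^\theta\}$. Hence $\fM\gtrsim\Phi$.

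\emph{Step 2: decomposition by scale.} If $1/w\le t\le2/w$, then $S(t)\le S(1/w)\exp(1-w^2t^2/4)$. Summing over $w\in2^{\mathbb Z}$ and taking Fourier transforms gives, in the positive semidefinite order,
\[
\Gamma\preceq C\sum_w\mu(w)E_w,\qquad E_w=\big[\exp(-\|\bm s_i-\bm s_j\|^2/w^2)\big]_{ij}.
\]
The terms with $w\notin[n^{-1/\kappa},n^{1/\kappa}]$ have total trace $O(1)$, and $O(\log n)$ scales remain. For grid cubes $Q,Q'$ of side $w$, the matrix $[\exp(-\dist(Q,Q')^2/w^2)]$ has bounded row sums. So, if $n_Q$ is the number of sites in $Q$,
\begin{equation}\label{schur}
v^\top E_wv\lesssim\sum_Q\Big(\sum_{\bm s_i\in Q}|v_i|\Big)^2\le\sum_Qn_Q\sum_{\bm s_i\in Q}v_i^2 .
\end{equation}

\emph{Step 3: trimming.} Put $R'=n\Phi$ and fix $k$. At each remaining scale, classify the nonempty cube of rank $J$ as follows.
\begin{itemize}
\item[(i)] $\mu\le(\mu/J)^\theta$. The definition of $\Phi$ gives $\mu b_J\le R'/J$. So $\mu E_w$ has trace $\lesssim R'\log n$ on the union of these cubes.
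\item[(ii)] $\mu>(\mu/J)^\theta$ and $\mu b_J>R'/k$. The definition of $\Phi$ gives $(Jb_J)^{1-\theta}(\mu b_J)^\theta\le R'$, whence $b_J\le R'k^{2\alpha}/J$. These cubes contain $\lesssim R'k^{2\alpha}\log n$ sites.
\item[(iii)] All other cubes. They have $\mu b_J\le R'/k$, so by \eqref{schur}, $\mu E_w$ has operator norm $\lesssim R'/k$ on their union.
\end{itemize}
Let $H$ consist of the sites in cubes of type (ii) at any of these scales. Then $|H|\lesssim R'k^{2\alpha}\log^2n$. A positive semidefinite matrix split into two diagonal blocks is at most twice its block diagonal part. Applying this at each scale to types (i) and (iii) gives
\[
\Gamma_{H^c}\preceq \Gamma_0+C(R'/k)(\log n)I,\qquad \Gamma_0\succeq0,\quad\tr \Gamma_0\lesssim R'\log^2n .
\]
Hence $k\lambda_k(\Gamma_{H^c})\lesssim R'\log^2n$. If $m>|H|$, this bounds $k\lambda_{k,m}$. If $m\le|H|$, then $mk^{-2\alpha}\lesssim R'\log^2n$. Therefore $\rho(\Gamma)\lesssim\Phi\log^2n$.
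\end{proof}

\begin{lemma}\label{lem:car}
Under Assumption \ref{as:car}, for all $1\le k,m\le n$,
\[
n\,\fM(\Gamma)\gtrsim\min\{mk^{-2\alpha},\ k\lambda_{k,m}(\Gamma)\log^{-4}n\}.
\]
\end{lemma}

\begin{proof}
Assume $\lambda=\lambda_{k,m}>0$, and put $\ell=\lceil\log_2(2n)\rceil$. Add a vertex $o$ at which all functions vanish, so that $\cQ(u)=\sum c_{ij}(u_i-u_j)^2$, summed over pairs in $V\cup\{o\}$. For a vector-valued map, $\cQ$ denotes the sum over coordinates. Let $\bar\Gamma$ be the covariance of $e_1$ on $V$, so that $\cQ(u)=u^\top\bar\Gamma^{-1}u$.

We use two facts. By Cauchy--Schwarz and \eqref{dual}, the restriction of $u\in\R^V$ to the sites has $\cE(u)\le\cQ(u)$. Next, let $\phi$ be a unit eigenvector of $\Gamma_G$ with eigenvalue $\lambda'>0$, padded with zeros. Then $\bar\Gamma\phi/\lambda'$ agrees with $\phi$ on $G$, and $\cQ(\bar\Gamma\phi/\lambda')=1/\lambda'$.

\emph{Step 1: one embedding.} Let $|H|<m$. Extend $k$ leading orthonormal eigenvectors of $\Gamma_{H^c}$ in this way. They form a map $z:V\to\R^k$ with
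\[
\cQ(z)\le k/\lambda,\qquad\sum_{i\in H^c}z_iz_i^\top=I_k .
\]
On $H^c$ the numbers $\|z_i\|^2$ are at most one and sum to $k$. Those not exceeding $1/(2n)$ contribute at most $1/2$. So there is an $h$ for which the set $U=\{i\in H^c:h<\|z_i\|^2\le2h\}$ satisfies $h|U|\ge k/(4\ell)$. The map $\zeta=z/\sqrt h$ has three properties:
\begin{itemize}
\item[(i)] $\|\zeta_i\|>1$ for $i\in U$;
\item[(ii)] $\cQ(\zeta)\le4\ell|U|/\lambda$;
\item[(iii)] a subset of $U$ whose image under $\zeta$ has diameter at most $1/2$ has at most $16\ell|U|/k$ points.
\end{itemize}
To prove (iii), let $v$ be the unit vector in the direction of one point of the image. Then $v^\top\zeta_i\ge1/2$ on the subset, while $\sum_{i\in H^c}(v^\top\zeta_i)^2=1/h$. So the subset has at most $4/h$ points.

\emph{Step 2: many embeddings.} Start with $H=\emptyset$. While $|H|<m$, apply Step 1 and add $U$ to $H$. This yields disjoint sets $U_t$ and maps $\zeta^t$, and the union $G$ of the $U_t$ has $|G|\ge m$. Define a pseudometric on $V\cup\{o\}$ by $D(i,j)^2=\sum_t\|\zeta_i^t-\zeta_j^t\|^2$. By (i) and (ii),
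\begin{equation}\label{metric}
D(i,o)>1\ \text{ for }i\in G,\qquad\sum c_{ij}D(i,j)^2\le4\ell|G|/\lambda.
\end{equation}
By (iii), applied in each $U_t$, a subset of $G$ with $D$-diameter at most $1/2$ has at most $16\ell|G|/k$ points.

\emph{Step 3: separated groups.} Put $\eta=1/(4\ell)$. Pick a remaining point of $G$, and let $B_r$ be the set of remaining points of $G$ within distance $r\eta$ of it. Take the least integer $r\ge0$ with $|B_{r+1}|\le2|B_r|$. Then $2^r\le n$, so $r\le\ell$. Keep $B_r$ as a cluster, remove $B_{r+1}$, and repeat. The clusters have diameter at most $1/2$, are more than $\eta$ apart, and cover at least half of $G$.

Let $k'=1\vee\lfloor k/(64\ell)\rfloor$, so that $k/(128\ell)\le k'\le k$. We merge clusters into disjoint groups $W_1,\dots,W_{k'}$, each with at least $|G|/(4k')$ points. If $k'=1$, merge them all. Otherwise each cluster has at most $|G|/(4k')$ points. Filling the groups in turn then uses fewer than $|G|/(2k')$ points per group, so there are enough points.

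\emph{Step 4: localization.} Define $u_a(i)=(1-2D(i,W_a)/\eta)_+$ for $a\le k'$. These functions take values in $[0,1]$, have disjoint supports, and vanish at $o$. Also $u_a=1$ on $W_a$. For each pair $\{i,j\}$, at most two of the differences $u_a(i)-u_a(j)$ are nonzero, and each is at most $2D(i,j)/\eta$ in absolute value. By \eqref{metric},
\[
\sum_a\cQ(u_a)\le\frac8{\eta^2}\cdot\frac{4\ell|G|}\lambda=\frac{512\ell^3|G|}\lambda .
\]
Thus at least half of the $u_a$ have $\cE(u_a)\le1024\ell^3|G|/(\lambda k')$. Lemma \ref{lem:assouad}, applied to these, gives
\[
n\fM\gtrsim|G|\min\Big\{k^{-2\alpha},\frac{\lambda k'}{\ell^3|G|}\Big\}\gtrsim\min\{mk^{-2\alpha},k\lambda/\ell^4\}.\qedhere
\]
\end{proof}

\noindent\textbf{\emph{Proof of Theorem \ref{thm:lower}}}: Combine Theorem \ref{thm:upper} with Lemmas \ref{lem:assouad}--\ref{lem:car}. \hfill$\square$

\medskip
\noindent\textbf{\emph{Verification of Example \ref{ex:spec}}}: Both matrices have the eigenvalue $J$ with multiplicity $J$, and no other nonzero eigenvalue. If $m>J^2$, then $\lambda_{k,m}(\Gamma)=0$. If $m\le J^2$, then by \eqref{gm},
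\begin{equation}\label{townrate}
\min\{mk^{-2\alpha},kJ\}\le J^{2-\theta}=J^{(2\alpha+2)/(2\alpha+1)}\le k_*.
\end{equation}
So $\rho(\Gamma)\le2n^{-\theta}$, and Theorem \ref{thm:upper} applies. For $\Gamma'$, the block indicators have energy $b/(J+\sigma^2)$. Lemma \ref{lem:assouad} gives $\fM(\Gamma')\gtrsim\min\{J^{-2\alpha},J^2/n\}\asymp n^{-2\alpha/(2\alpha+2)}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:plain}}

\emph{Part (a).} We have $\min\{1+k/j,j^{2\alpha}\}\le1+k^\theta$. So by \eqref{Z}, the variable $Z=\sum_jZ_{j,k}$ satisfies $\E Z^2\lessapprox Rk^\theta$ and $|\langle e,f-g\rangle|\le Z(\|f-g\|+1)$ for $f,g\in\cF_k$. By \eqref{approx} and \eqref{basic}, the risk is $\lessapprox k^{-2\alpha}+\rho(\Gamma)k^\theta$. Take $k=\lceil\rho(\Gamma)^{-1/(2\alpha+\theta)}\rceil$, and note that $2\alpha/(2\alpha+\theta)=(2\alpha+1)/(2\alpha+2)$.

\medskip
\noindent\emph{Part (b).} Note that $J^{-2\alpha}\asymp J^2/n\asymp n^{-2\alpha/(2\alpha+2)}$.

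\emph{Step 1: the covariance.} The rural block of $\Gamma$ has row sums at most 3, and all row sums of $\Gamma$ are $O(J)$. If $m>J^2$, deleting the towns gives $\lambda_{k,m}\le3$, and $\min\{nk^{-2\alpha},3k\}\lesssim k_*$ by \eqref{gm}. If $m\le J^2$, use $\lambda_1(\Gamma)\lesssim J$ and \eqref{townrate}. Hence $\rho(\Gamma)\asymp n^{-\theta}$. The row sums also give $\tr(\Gamma^2)\le\sum_{ij}\Gamma_{ij}\lesssim n+J^3$. Finally, $\Gamma$ is at most twice the direct sum of its town block and its rural block, so
\begin{equation}\label{townKF}
\Lambda_t(\Sigma)\lesssim J^2+t .
\end{equation}

\emph{Step 2: small networks underfit the rural sites.} Write $\cF=\cF(L,\bm p,\tau,F)$ and suppose $\tau<J/\log^3n$. Among the bumps at resolution $J$, there are $\gtrsim J$ supported in $\{x_1\le1/4\}$. Each equals one at $\gtrsim n/J$ rural sites, by the choice of covariates. By \eqref{bumps} and the Varshamov--Gilbert bound \citep[Lemma 2.9]{Tsy}, $\cC$ contains $e^{cJ}$ functions whose pairwise distances in $n^{-1/2}\|\cdot\|$ are at least $cJ^{-\alpha}$, for some $c>0$.

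By \eqref{entropy}, $\cF$ has an $n^{-1}$-net with $e^{o(J)}$ points, and $n^{-1}=o(J^{-\alpha})$. If all the functions above were within $cJ^{-\alpha}/3$ of $\cF$, two would be within $cJ^{-\alpha}/3+n^{-1}$ of the same net point, which is impossible. So one of them is farther than $cJ^{-\alpha}/3$ from $\cF$, and the risk there is $\gtrsim J^{-2\alpha}$.

\emph{Step 3: larger networks fit the noise.} Suppose $\tau\ge J/\log^3n$ and $f_0=0$. The trapezoid
\[
\Pi_t(s)=(s-t+1)_+-(s-t)_+-(s-t-1)_++(s-t-2)_+
\]
equals one on $[t,t+1]$ and vanishes outside $(t-1,t+2)$. We choose $m$ values of $t$ as follows.
\begin{itemize}
\item If $\tau\le J^2$, take $t_1,\dots,t_m$ with $m=J\wedge\lfloor\tau/\log^2n\rfloor$, and put $b=J$.
\item If $\tau>J^2$, take $3,6,\dots,3m$ with $m=\lfloor(n/4)\wedge(\tau/\log^2n)\rfloor$, and put $b=2$.
\end{itemize}
In both cases the trapezoids do not overlap. On the sites, each is the indicator of $b$ sites lying in a unit interval. Moreover $mb\gtrapprox N$, where $N=J^2+(\tau\wedge n)$.

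Every function $g=\frac14\sum_t\pm\Pi_t$ belongs to $\cF$. Indeed, $g/n$ is a combination with coefficients $\pm1$ of $4m$ units $(x_1/2-v)_+$ with $v\in[0,1/2]$. The second hidden layer computes the positive and negative parts of $g/n$. Each further pair of layers can multiply both parts by any factor in $[1,B_0]$, by making $B_0$ copies and adding them. Since $L\ge c_1\log n$, a constant integer $B_0$ suffices to reach the factor $n$. A leftover layer acts as the identity. This network has width $4m\vee2B_0$ and $16m+O(L)$ nonzero parameters. Both are admissible, because $m\le\tau/\log^2n$, $\min_ip_i\gtrsim\tau/\log n$ and $\tau\ge J/\log^3n$.

Give $\Pi_t$ the sign of $X_t=\langle e,\Pi_t\rangle$. The variance of $X_t$ is at least $b^2\exp(-1)$, so $\E|X_t|\ge0.48b$. Since $\hf$ minimizes $\|e-f\|$ over $\cF$,
\[
2\E\langle e,\hf\rangle\ge\E\big[2\langle e,g\rangle-\|g\|^2\big]=\sum_t\Big(\frac{\E|X_t|}2-\frac b{16}\Big)\ge\frac{mb}6 .
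\]
On the other hand, $\langle e,\hf\rangle\le Z(\|\hf\|+1)$ with $\E Z^2\lessapprox N$. For $\tau<n$ this follows from Lemma \ref{lem:noise}, \eqref{entropy} and \eqref{townKF}. For $\tau\ge n$, take $Z=\|e\|$. By Cauchy--Schwarz,
\[
\E(\|\hf\|+1)^2\ge\frac{(mb/12)^2}{\E Z^2}\gtrapprox N\ge J^2.
\]
As $J$ grows polynomially in $n$, we conclude that $R_n(\hf,0)\gtrapprox J^2/n$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:unknown}}

\begin{lemma}\label{lem:chain}
For dyadic $T\le2k_*$, least squares over $\cH_T$ satisfies, for all $\Gamma$, all covariates and all $f_0\in\cC$,
\[
R_n(\hf,f_0)\lessapprox T^{-2\alpha}+\rho(\Gamma)\,T^{(\theta-\alpha)_+}.
\]
\end{lemma}

\begin{proof}
Choose $g\in\cF_T$ with $\|g-f_0\|_\infty\le AT^{-\alpha}$. By \eqref{approx}, $g\in\cH_T$. For $f\in\cH_T$ and dyadic $k\le T$, choose $f_k\in\cF_k$ with $\|f-f_k\|_\infty\le2Ak^{-\alpha}$, taking $f_T=f$. We use the strata of Lemma \ref{lem:strata} in the analysis only. On $G_j$, put $j'=j\wedge T$ and write, with $k$ dyadic,
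\[
\hf-g=(\hf_{j'}-g_{j'})+\sum_{j'<k\le T}\big[(\hf_k-\hf_{k/2})-(g_k-g_{k/2})\big].
\]
Since $|G_j|\le Rj^{2\alpha}$, the first term has $G_j$-norm at most $\|\hf-g\|+4A\sqrt R$. Each increment at level $k$ has $G_j$-norm at most $6A\sqrt R(j/k)^\alpha$. By \eqref{Z}, $\langle e,\hf-g\rangle_{G_j}\le Z_{j,j'}\|\hf-g\|+W_j$, where
\[
W_j=Z_{j,j'}(4A\sqrt R+1)+2\sum_{j<k\le T}Z_{j,k}\big(6A\sqrt R(j/k)^\alpha+1\big).
\]
We have $\E Z_{j,j'}^2\lessapprox R$. The term with index $k$ in the sum has expectation
\[
\lessapprox R\min\big\{(k/j)^{1/2-\alpha},\ j^{2\alpha}k^{-\alpha}\big\}+\sqrt{Rk},
\]
and $k\le2k_*\le2R$. If $\alpha\ge1/2$, the minimum is at most one, and $\theta\le\alpha$. If $\alpha<1/2$, its first entry decreases in $j$, its second increases, and both equal $k^{\theta-\alpha}$ at $j=k^{1/(2\alpha+1)}$. In either case $\E W_j\lessapprox RT^{(\theta-\alpha)_+}$. Now apply \eqref{basic} with $Z=\sum_jZ_{j,j'}$ and $W=\sum_jW_j$.
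\end{proof}

\begin{lemma}\label{lem:moments}
Let $0<\varepsilon\le1/2$ and let $D\ge1$ be an integer. For $|t|\le\varepsilon/(6D^4)$ there are probability measures $\pi_t$ on $[-1/2,1/2]$, with $\pi_t(\{t\})=1-\varepsilon$, whose first $D$ moments do not depend on $t$.
\end{lemma}

\begin{proof}
Let $P_l$ be the orthonormal Legendre polynomials on $[-1/2,1/2]$. They satisfy $|P_l|\le\sqrt{2l+1}$ and, by Markov's inequality for polynomials, $|P_l'|\le2l^2\sqrt{2l+1}$. So $\Delta_t(z)=\sum_{l=0}^D(P_l(t)-P_l(0))P_l(z)$ satisfies $|\Delta_t|\le6D^4|t|\le\varepsilon$. Define the nonnegative measure
\[
\pi_t=(1-\varepsilon)\delta_t+\big(\varepsilon-(1-\varepsilon)\Delta_t(z)\big)dz.
\]
For a polynomial $P$ of degree at most $D$, we have $\int P\Delta_t\,dz=P(t)-P(0)$. Hence $\int P\,d\pi_t=(1-\varepsilon)P(0)+\varepsilon\int P\,dz$. This does not depend on $t$, and it equals one for $P=1$.
\end{proof}

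\noindent\textbf{\emph{Proof of Theorem \ref{thm:unknown}}}: Part (a) follows from Lemma \ref{lem:chain}. So does the upper bound in (b), since for $\alpha<1/2$,
\[
\rho^{-1/(\alpha+\theta)}\le n^{2/(2\alpha+3)}\le k_*,\qquad\frac{2\alpha}{\alpha+\theta}=\frac{4\alpha+2}{2\alpha+3}.
\]
For the lower bound we construct a field that is nonzero on few sites but looks like a shift of all sites.

\emph{Step 1: the prior.} Put
\[
k=\lceil\rho^{-1/(\alpha+\theta)}\rceil,\quad N=\lfloor n/k\rfloor,\quad\varepsilon=\frac{k^{-\alpha}}2,\quad D=\lceil C_1\log n\rceil,\quad\eta=\frac{\varepsilon}{6D^4}\wedge c_0k^{-\alpha},
\]
where $C_1$ is a large constant. Form $k$ blocks of $N$ sites, and take the bumps at resolution $k$. Give the sites in block $j$ a covariate value at which $\varphi_j=1$. Leftover sites have covariate zero and $e_1=0$.

Independently for each block $j$, draw independent variables $\omega_j$, uniform on $\{0,1\}$, and $t_j$, uniform on $[-\eta,\eta]$. Given $t_j$, draw $b_i\sim\pi_{t_j}$ independently for the sites of the block. Let $f_0=\eta\sum_j\omega_j\varphi_j\in\cC$. For $i$ in block $j$, let
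\[
e_1(\bm s_i)=(b_i-t_j)\xi_j,
\]
where the $\xi_j$ are independent standard normal variables. Given the loadings $b_i-t_j\in[-1,1]$, this is a centered Gaussian field. Its covariance $\Gamma$ is block diagonal with blocks of rank at most one.

\emph{Step 2: the covariance is admissible.} Each loading is zero with probability $1-\varepsilon$, and $\varepsilon N\gtrsim n^{1/(2\alpha+3)}$. By Chernoff's bound, outside an event $\Omega$ of probability at most $k\exp(-\varepsilon N/3)$, every block has at most $2\varepsilon N$ nonzero loadings. In that case $\lambda_1(\Gamma)\le2\varepsilon n/k$, and $\lambda_{l,m}(\Gamma)=0$ for $m>2\varepsilon n$. By \eqref{gm},
\[
\rho(\Gamma)\le n^{-\theta}+2\varepsilon\max_l\min\{l^{-2\alpha},l/k\}\le n^{-\theta}+k^{-\alpha-\theta}\le2\rho .
\]

\emph{Step 3: $\omega_j$ cannot be recovered.} Drop the index $j$. The observations in a block are
\[
y_i=(\eta\omega-t\xi)+b_i\xi+e_2(\bm s_i).
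\]
Fix $t$ and $\xi\in[1,2]$. The laws of $b_i\xi$ under $\pi_t$ and $\pi_0$ are supported in $[-1,1]$ and share their first $D$ moments. The density of $N(u,\sigma^2)$ with respect to $N(0,\sigma^2)$ is $\sum_l(u/\sigma)^l\mathrm{He}_l(y/\sigma)/l!$, and the Hermite polynomial $\mathrm{He}_l$ has Gaussian $L^2$ norm $\sqrt{l!}$. So the two laws of $b_i\xi+e_2(\bm s_i)$ are within total variation distance
\[
\sum_{l>D}\frac{\sigma^{-l}}{\sqrt{l!}}\le n^{-2},
\]
if $C_1$ is large enough. Thus drawing the $b_i$ from $\pi_0$ instead of $\pi_t$ changes the conditional law of the block by at most $1/n$.

After this replacement, and given $\xi$, the block depends on $(\omega,t)$ only through $\eta\omega-t\xi$. Given $\omega$ and $\xi$, this variable is uniform on an interval of length $2\eta\xi\ge2\eta$. Changing $\omega$ shifts the interval by $\eta$, which changes the law by at most $1/2$ in total variation. Hence the original laws of the block given $\omega=0$ and $\omega=1$ are at total variation distance at most
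\[
1-\Pr(1\le\xi\le2)\,(1/2-2/n),
\]
which is bounded away from one.

\emph{Step 4: the Bayes risk.} The blocks and their parameters are independent. By the two-point bound in each block, every estimator has Bayes risk $\gtrsim kN\eta^2/n\gtrsim\eta^2$. We may assume that the estimator takes values in $[0,1]$. The event $\Omega$ then contributes at most $\Pr(\Omega)=o(\eta^2)$ to the Bayes risk. By Step 2,
\[
\fM^{\rm un}(\rho)\gtrsim\eta^2\gtrsim k^{-2\alpha}\log^{-8}n\asymp\rho^{\frac{4\alpha+2}{2\alpha+3}}\log^{-8}n .
\]
\hfill$\square$

\end{document}
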